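\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}{Assumption}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fh}{\hat f}
\newcommand{\fs}{f^*}
\newcommand{\tb}{\bar\theta}
\newcommand{\hn}[1]{\|#1\|_{\cH_m}}
\newcommand{\lone}[1]{\|#1\|_{\ell_1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\EE}{\mathrm{E}}

\title{Two-Sided Convergence Rates and the Optimal Regularizer\\
of Multiple Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the error of convex multiple kernel learning (MKL) with incoherent
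kernels up to constant factors, for each individual target and for a class of
regularizers that includes block-$\ell_1$, block-$\ell_p$ and the elastic net.
The error is a sum of single-kernel ridge risks, evaluated at weights that solve
noise-free problems. This formula identifies the optimal regularizer. For smooth
targets, one convex program built from the Gram matrices and the noise level
performs as well as the best kernel combination chosen in hindsight, apart from
a logarithmic selection cost, and it is locally minimax up to the same cost.
If the eigenvalues decay as $k^{-1/s}$, the optimal regularizer is a
noise-level $\ell_1$ term plus a block-$\ell_p$ term with $p=2(1+s)/(2+s)$,
whatever the sparsity of the target. We also find the exact rate exponents for
near-sparse targets. Whenever the elastic net has a better exponent than
block-$\ell_1$ MKL, it is itself polynomially slower than this regularizer,
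under every tuning. This settles, for incoherent kernels, a question of Suzuki,
Tomioka and Sugiyama (2011).
\end{abstract}

\section{Introduction}

A kernel method is only as good as its kernel. Given candidates
$k_1,\dots,k_M$, one would like to use the best combination
$\sum_m\theta_mk_m$, but a grid search over the weights takes time exponential
in $M$. \emph{Multiple kernel learning} (MKL) replaces the search by a convex
program \citep{Lanckriet}, which amounts to penalizing the RKHS norms of the
components of the fitted function \citep{BLJ,MP}. Several penalties are in use:
block-$\ell_1$, block-$\ell_2$, block-$\ell_p$ with $1<p<2$ \citep{CMR,Kloft},
and the elastic net \citep{TS}. It is then natural to ask which one should be
used, and whether any of them does as well as the search it replaces.

The existing theory gives conflicting answers. Building on \citet{KY08},
\citet{STS} studied targets whose component norms decay polynomially and
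recommended the elastic net. They left open how it compares with block-$\ell_p$
MKL when the truth is not sparse. The bounds of \citet{KB} suggest choosing $p$
according to the sparsity of the truth, whereas those of \citet{Suzuki} favor
$p=1$ whenever the kernels are equally complex. All these comparisons are
between upper bounds. The accompanying lower bounds, where available, concern a
whole function class, so they cannot rank two estimators on a given target.

In this paper we prove matching upper and lower bounds for the estimators
themselves, with random design and incoherent kernels whose number may far
exceed the sample size $n$.
\begin{itemize}
\item We show that the error of MKL is of the same order as an explicit
deterministic sum of $M$ single-kernel ridge risks (Theorem~\ref{th:main}).
No exact sparsity or smoothness is assumed, and the result holds for all
regularizers simultaneously.
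\item Under the smoothness condition of \citet{STS}, we construct a convex
regularizer that competes with the best kernel combination and is locally
minimax, up to a logarithmic selection cost (Theorem~\ref{th:oracle}). For
eigenvalues of order $k^{-1/s}$ it is equivalent to a noise-level $\ell_1$ term
plus a block-$\ell_p$ term with
\[
p_*=\frac{2(1+s)}{2+s}.
\]
The exponent depends on the kernels and not on the sparsity of the truth.
\item For component norms of order $m^{-\beta}$, we compute the rate exponent
of optimally tuned $\ell_1+\ell_p$ regularization for every $p\in[1,2]$
(Theorem~\ref{th:near}). If $\beta s\le1$, block-$\ell_1$ MKL is already
optimal. If $\beta s>1$, the elastic net is polynomially faster than
block-$\ell_1$ MKL and polynomially slower than $p_*$. No other exponent is
optimal for all $\beta$.
\end{itemize}

Minimax and adaptive rates for additive models are known for estimators of other
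kinds. These use additional empirical-norm penalties \citep{KY10,RWY,SS,TZ},
non-convex constraints \citep{YZhou}, or a multi-resolution group lasso
\citep{YZhang}. Kernel weights can also be selected by a non-convex risk
criterion \citep{AB}. Our subject is what the convex kernel-learning program
itself achieves. Three earlier ideas are related to ours. \citet{MN} matched the
power of a single RKHS norm to the spectrum, \citet{CKM} built MKL regularizers
from eigenvalue tails, and \citet{vdG} bounded the lasso from both sides through
its noise-free version.

\section{Preliminaries}

This section defines the estimators and collects the assumptions.

\subsection{Formulation}

We observe $y_i=\fs(x_i)+\epsilon_i$ for $i=1,\dots,n$, where $n\ge3$ and the
$x_i$ are i.i.d.\ with law $\Pi$. Let $\cH_m$ be the RKHS of $k_m$. We identify
$f=(f_m)_m\in\cH=\bigoplus_m\cH_m$ with the function $\sum_mf_m$, and write
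$\lone f=\sum_m\hn{f_m}$. The subscripts $2$ and $n$ on norms and inner products
refer to $L_2(\Pi)$ and to the empirical measure. An MKL estimator is any
\begin{equation}\label{eq:mkl}
\fh\in\mathop{\arg\min}_{f\in\cH}\ \frac12\|y-f\|_n^2+\sum_{m=1}^M\psi_m(\hn{f_m}).
\end{equation}
We call $\psi=(\psi_m)_m$ a \emph{regularizer} if each $\psi_m$ is convex and
continuously differentiable on $[0,\infty)$, $\psi_m(0)=0$, and $\psi_m'(a)/a$
is positive and non-increasing for $a>0$. The last condition makes
\eqref{eq:mkl} a problem of learning kernel weights \citep{TS}. The main example
is
\begin{equation}\label{eq:family}
\psi_m(a)=\lambda_1a+\frac{\lambda_2}{p}a^p,\qquad
1\le p\le2,\quad \lambda_1,\lambda_2\ge0,\quad\lambda_1+\lambda_2>0 .
\end{equation}
It gives block-$\ell_1$ MKL for $p=1$, elastic-net MKL for $p=2$, and
block-$\ell_p$ MKL for $\lambda_1=0$. The choice $\psi_m(a)=a^2/(2\theta_m)$
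gives ridge regression with the kernel $\sum_m\theta_mk_m$. We denote this
estimator by $\fh_\theta$ and extend it continuously to
$\theta\in[0,\infty)^M$. Besides the $L_2(\Pi)$ error we use the combined error
\[
\cL(f)=\|f-\fs\|_2^2+\|f-\fs\|_n^2 .
\]

\subsection{Notations and Assumptions}

\begin{Assumption}[Basic Assumptions]
{\rm(A1)} The $\epsilon_i$ are i.i.d.\ $N(0,\sigma^2)$ and independent of the
inputs. Each $\cH_m$ is separable and $\sup_xk_m(x,x)\le1$. We have
$\fs\in\cH$, and the norms $a_m=\hn{\fs_m}$ satisfy $\sum_ma_m\le R$.
\end{Assumption}

Define $T_m$ on $\cH_m$ by $\ip f{T_mg}_{\cH_m}=\ip fg_2$. Discarding functions
that vanish $\Pi$-almost everywhere, we take $T_m$ to be injective. Let
$\mu_{1,m}\ge\mu_{2,m}\ge\cdots$ be its eigenvalues, whose sum is at most one,
and let $\phi_{k,m}$ be its $L_2(\Pi)$-orthonormal eigenfunctions. For
$\theta\ge0$ put
\[
N_m(\theta)=\sum_k\frac{\theta\mu_{k,m}}{1+\theta\mu_{k,m}},\qquad
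J_m(\theta)=\#\{k:\theta\mu_{k,m}\ge1\}.
\]
The effective dimension $N_m$ is non-decreasing and concave, and
$N_m(\theta)\le\theta$.

\begin{Assumption}[Incoherence Assumption]
{\rm(A2)} For some $\kappa\in(0,1]$ and all $f\in\cH$,
\[
\kappa\sum_m\|f_m\|_2^2\le\|f\|_2^2\le\kappa^{-1}\sum_m\|f_m\|_2^2 .
\]
\end{Assumption}

\begin{Assumption}[Spectral Regularity]
{\rm(A3)} $N_m(\theta)\le C_1(1+J_m(\theta))$ for all $m$ and $\theta$.
\end{Assumption}

The left inequality in (A2) is the condition of \citet{Suzuki}, and $\kappa=1$
is the uncorrelated setting of \citet{KB}. For example, $\kappa=1$ for centered
kernels acting on independent coordinates. Condition (A3) covers polynomial and
geometric eigenvalue decay, and the spectra may differ between kernels.

For a sufficiently large universal constant $K$, set
\[
\zeta=\log(Mn),\qquad \lambda_0=K\sigma\sqrt{\zeta/n},\qquad
\eta=K\zeta\log^3(n)/n .
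\]
The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on
the parameters $\kappa,C_1,C_2,\rho,q,s$ of the assumptions in force.
\emph{Throughout, we assume $\eta R\le c_0\lambda_0$} for a sufficiently small
constant $c_0\le1/2$ of the same kind. This allows $R/\sigma$ to be as large as
$\sqrt n$ up to logarithms.

\section{Convergence Rate of MKL with a General Regularizer}

We first treat an arbitrary truth, and then make the rate explicit for a smooth
one.

\subsection{General Situation}

The usual bias-variance expression for ridge regression with the single kernel
$\theta k_m$ and target $\fs_m$ is
\[
r_m(\theta)=\|(1+\theta T_m)^{-1}\fs_m\|_2^2+\frac{\sigma^2}{n}N_m(\theta).
\]
To find the weight at which MKL operates, we raise the slope of $\psi_m$ to the
noise level $\lambda_0$ where necessary, and solve a noise-free problem with one
kernel:
\[
\bar f_m=\mathop{\arg\min}_{f\in\cH_m}\ \frac12\|f-\fs_m\|_2^2
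+\int_0^{\hn f}(\psi_m'(a)\vee\lambda_0)\,\mathrm da .
\]
Define
\[
b_m=\hn{\bar f_m},\quad v_m=\psi'_m(b_m)\vee\lambda_0,\quad
\tb_m=\frac{b_m}{v_m},\quad B_m=\|\bar f_m-\fs_m\|_2,\quad
\cE(\psi)=\sum_{m=1}^Mr_m(\tb_m).
\]
Let $U=\{m:\psi_m'(b_m)<\lambda_0\}$ be the set of \emph{under-regularized}
kernels. It is empty whenever $\psi_m'(0)\ge\lambda_0$ for all $m$, for instance
when $\lambda_1\ge\lambda_0$ in \eqref{eq:family}.

\begin{Theorem}\label{th:main}
Assume (A1--A3). With probability at least $1-n^{-1}$, the following statements
hold simultaneously for all regularizers $\psi$ and all solutions $\fh$ of
\eqref{eq:mkl}.
\begin{enumerate}
\item If $U=\emptyset$, then $\cE(\psi)\lesssim\|\fh-\fs\|_2^2+\eta R^2$. If in
addition $\cE(\psi)\le c\sigma^2/\log^3n$, then
$\cL(\fh)\lesssim\cE(\psi)+\eta R^2$, and hence
\[
\|\fh-\fs\|_2^2+\eta R^2\ \asymp\ \cE(\psi)+\eta R^2 .
\]
\item In general, for every $I\subseteq\{1,\dots,M\}$,
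\[
\sum_{m\in I}r_m(\tb_m)\lesssim\cL(\fh)+\eta R^2+\sum_{m\in I\cap U}B_m^2 .
\]
\end{enumerate}
\end{Theorem}

The remainder $\eta R^2$ is of parametric order up to logarithms. Because the
event does not depend on $\psi$, the regularizer may be selected using the data.
The lower bounds therefore cover cross-validation, and even tuning with
knowledge of $\fs$.

\subsection{Smooth Situation}

\begin{Assumption}[Smoothness Assumption]
{\rm(A4)} For every $m$, $\fs_m=T_m^{1/2}g_m$ with $\hn{g_m}\le\rho a_m$.
\end{Assumption}

This is the condition imposed by \citet[(A3) and (A4)]{STS}, following
\citet{KY08}. Under it, only the slopes of the regularizer at the true norms
matter.

\begin{Proposition}\label{prop:smooth}
Assume (A1) and (A4), and let $w_m=\psi_m'(a_m)\vee\lambda_0$. Then
\begin{equation}\label{eq:explicit}
r_m(\tb_m)\asymp
\begin{cases}
a_m^2&(a_m\le w_m),\\[2pt]
w_m^2+\dfrac{\sigma^2}{n}N_m(a_m/w_m)&(a_m>w_m).
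\end{cases}
\end{equation}
Moreover $B_m\asymp a_m\wedge w_m$ for all $m$, and
$B_m\lesssim a_m\wedge\lambda_0$ for $m\in U$.
\end{Proposition}

\section{The Optimal Regularizer}

In this section we minimize \eqref{eq:explicit} over regularizers and compare
the minimizer with the elastic net.

\subsection{General Spectra}

The two terms in \eqref{eq:explicit} balance when $w^2=\sigma^2N_m(a/w)/n$. The
solution $w$ increases with $a$, so one \emph{convex} function can have the
right slope at every $a$. Let $\hat N_m$ be defined like $N_m$, using the
eigenvalues of the matrix $(k_m(x_i,x_j)/n)_{i,j}$. We define $\fh^\circ$ by the
jointly convex program
\begin{equation}\label{eq:opt}
\min_{f\in\cH,\ \theta\ge0}\ \|y-f\|_n^2+\sum_{m=1}^M
\left(\frac{\hn{f_m}^2}{\theta_m}+\lambda_0^2\theta_m
+\frac{\sigma^2}{n}\int_0^{\theta_m}\hat N_m(t)\,\mathrm dt\right),
\end{equation}
where $\theta_m=0$ forces $f_m=0$. Its only inputs are the data and $\sigma$.
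Put
\[
\cE_*=\sum_{m=1}^M\inf_{\theta\ge0}r_m(\theta),\qquad
S=\sum_{m=1}^M(a_m\wedge\lambda_0)^2 .
\]

\begin{Theorem}\label{th:oracle}
Assume (A1--A4). Then $S\lesssim\zeta\cE_*$, and with probability at least
$1-n^{-1}$,
\begin{align}
\cL(\fh^\circ)&\lesssim\cE_*+S+\eta R^2,\label{eq:or1}\\
\cL(\fh^\circ)&\lesssim\inf_{\theta\in[0,\infty)^M}\cL(\fh_\theta)+S+\eta R^2.
\label{eq:or2}
\end{align}
Furthermore, let
$\mathcal F=\{\fs+\sum_mT_m^{1/2}h_m:\hn{h_m}\le a_m/2\text{ for all }m\}$.
Every estimator $\tilde f$ satisfies
\begin{equation}\label{eq:minimax}
\sup_{f\in\mathcal F}P_f\big(\|\tilde f-f\|_2^2\ge c\,\cE_*\big)\ge c .
\end{equation}
\end{Theorem}

By \eqref{eq:or2}, the convex program matches an exhaustive search over all $M$
weights that knows the truth. The term $S$ is the familiar cost of variable
selection, and is at most $d\lambda_0^2$ for a truth with $d$ active kernels.
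Every member of $\mathcal F$ satisfies (A4) with constant $2\rho+1$ and has
component norms in $[a_m/2,3a_m/2]$. Thus \eqref{eq:or1} is locally minimax, up
to $S$ and the remainder, for every profile $(a_m)$.

\subsection{Polynomial Spectra}

\begin{Assumption}[Polynomial Decay]
{\rm(A5)} For some $0<s<1$ and all $k,m$,
\[
C_2^{-1}k^{-1/s}\le\mu_{k,m}\le C_2k^{-1/s}.
\]
\end{Assumption}

This implies (A3), and $N_m(\theta)\asymp\theta^s$ for $\theta\ge1$. Under (A4)
the balancing slope is of order $w_*(a)=(\sigma^2a^s/n)^{1/(2+s)}$, which is
proportional to $a^{p_*-1}$, and
\begin{equation}\label{eq:estar}
\cE_*\asymp\sum_m\big(a_m\wedge w_*(a_m)\big)^2 .
\end{equation}
If $w_m=t\,w_*(a_m)<a_m$, then \eqref{eq:explicit} exceeds its optimal value by
a factor of order $t^2+t^{-s}$. The slope of an optimal regularizer is therefore
determined, up to constants, at every amplitude well above the noise level. The
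next result also covers the weaker degrees of smoothness considered by
\citet{SS}.

\begin{Corollary}\label{cor:lp}
Assume (A1), (A2) and (A5). Let $1-s\le q\le1$ and $\fs_m=T_m^{q/2}g_m$ with
$\hn{g_m}\le\rho a_m$. Use \eqref{eq:family} with
\[
p=\frac{2(q+s)}{1+q+s},\qquad\lambda_1=\lambda_0,\qquad
\lambda_2=\Big(\frac{\sigma^2}n\Big)^{\frac1{1+q+s}} .
\]
Then, with probability at least $1-n^{-1}$,
\[
\cL(\fh)\lesssim\zeta\sum_m\min\Big\{a_m^2,\
\Big(\frac{\sigma^2}n\Big)^{\frac{1+q}{1+q+s}}a_m^{\frac{2s}{1+q+s}}\Big\}+\eta R^2 .
\]
For $q=1$ we have $p=p_*$, and $\fh$ satisfies \eqref{eq:or1} and
\eqref{eq:or2}.
\end{Corollary}

None of these parameters depends on $(a_m)$. In terms of kernel weights, $p_*$
corresponds to the penalty $\sum_m\theta_m^{1+s}$. We always have $1<p_*<4/3$,
and the limit $s\to1$ is the $L_2$ regularization of \citet{CMR}.

\subsection{Near-Sparse Situation}

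\begin{Assumption}[Approximate Sparsity and Growth]
{\rm(A6)} For fixed $\beta>1$, $\tau>0$ and $C_3$, we have
$C_3^{-1}m^{-\beta}\le a_m\le C_3m^{-\beta}$ and $M=\lceil n^\tau\rceil$. The
noise level $\sigma$ is fixed and $R=\sum_ma_m$.
\end{Assumption}

Under (A6), constants may depend on all fixed parameters, and $\approx$ means
equality up to constants and powers of $\log n$. With $\alpha=\beta(p-1)$,
define
\[
\nu_*=\Big(1+\frac s2-\beta s\Big)_+,\qquad
\nu_p=\nu_*\vee
\begin{cases}
\frac s2-s\alpha&(\alpha\le\frac12),\\[2pt]
\frac s2-\frac{\beta s-1}{2\alpha}&(\alpha>\frac12),
\end{cases}
\]
and the strictly decreasing function
\[
\gamma(\nu)=\frac2{2+s}\left(1-\nu\min\Big\{\tau,\
\frac1{\nu+(2\beta-1)(1+s/2)}\Big\}\right).
\]

\begin{Theorem}\label{th:near}
Assume (A1--A6), fix $p\in[1,2]$, and let $\fh$ use the regularizer
\eqref{eq:family}. For large $n$, with probability at least $1-n^{-1}$,
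\[
\inf_{\lambda_1\ge\lambda_0,\ \lambda_2}\|\fh-\fs\|_2^2\ \approx\
\inf_{\lambda_1,\lambda_2}\cL(\fh)\ \approx\ n^{-\gamma(\nu_p)},
\qquad\text{whereas}\qquad\cE_*\approx n^{-\gamma(\nu_*)} .
\]
In particular:
\begin{enumerate}
\item If $\beta s\le1$, then $\nu_p=\nu_*$ for all $p$.
\item If $\beta s>1$, then $\nu_*<\nu_2=1/(2\beta)<\nu_1=s/2$. In this case
$\nu_p=\nu_*$ if and only if $p$ lies in the closed interval with endpoints
$1+1/(2\beta)$ and $2-1/(\beta s)$.
\item The only exponent with $\nu_p=\nu_*$ for all $\beta>1$ is $p_*$. If
$\tau<1/(2\beta)$, plain block-$\ell_{p_*}$ MKL, with $\lambda_1=0$ and
$\lambda_2=(\sigma^2/n)^{1/(2+s)}$, already satisfies
$\|\fh-\fs\|_2^2\asymp\cE_*$.
\end{enumerate}
\end{Theorem}

As an example, take first-order Sobolev kernels ($s=1/2$, $p_*=6/5$),
$\beta=5/2$ and $\tau\le4/21$. Up to logarithms, the best errors are as follows.
\begin{center}
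\begin{tabular}{|c|c|c|}\hline
block-$\ell_1$ & elastic net & block-$\ell_{6/5}$\\\hline
\rule{0pt}{11pt}$M^{1/5}n^{-4/5}$ & $M^{4/25}n^{-4/5}$ & $n^{-4/5}$\\\hline
\end{tabular}
\end{center}
The reason for the gap can be read from \eqref{eq:explicit}. The slope of the
elastic net is affine in $a$, while the ideal slope is a concave power of $a$.
If the affine slope is small enough to control the bias of both the largest and
the smallest components, it overfits the components of intermediate size.

\section{Conclusions}

We obtained three results for MKL with incoherent kernels.
\begin{enumerate}
\item[(i)] The error of MKL is, up to constants, a sum of single-kernel ridge
risks.
\item[(ii)] For smooth targets, the convex program \eqref{eq:opt} competes with
the best kernel combination.
\item[(iii)] The exponent $p_*=2(1+s)/(2+s)$ is optimal at every level of
sparsity. The elastic net has the optimal exponent on a near-sparse truth only
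when block-$\ell_1$ MKL has it too.
\end{enumerate}
Two restrictions remain. First, (A2) excludes the ill-conditioned kernel sets
that \citet{STS} also allow, and the best regularizer may be different there.
Second, for under-regularized fits our lower bounds concern $\cL$. They do not
address an estimator that interpolates the noise and still has a small
$L_2(\Pi)$ error.

\appendix
\section{Proofs of the Theorems}

All high-probability statements hold on the event of the following lemma. Both
lemmas of this appendix are proved in Appendix~\ref{app:lemmas}. We drop the
index $m$ when discussing a single kernel.

\begin{Lemma}\label{lem:event}
Assume (A1). There is a universal constant $C_0$, independent of $K$, such that
the following hold with probability at least $1-n^{-1}$. For all $f\in\cH$,
\begin{equation}\label{E1}
\big|\|f\|_n^2-\|f\|_2^2\big|\le\tfrac12\big(\|f\|_2^2+\eta\lone f^2\big).
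\end{equation}
For all $m$, $f\in\cH_m$ and $0<\theta\le1/(2\eta)$,
\begin{align}
|\ip\epsilon f_n|&\le\lambda_0\hn f/72,\label{E2}\\
\ip\epsilon f_n^2&\le C_0\frac{\sigma^2}n(N_m(\theta)+\zeta)
\big(\|f\|_2^2+\hn f^2/\theta\big),\label{E3}\\
C_0^{-1}(N_m(\theta)+\zeta)&\le\hat N_m(\theta)+\zeta\le C_0(N_m(\theta)+\zeta),
\label{E4}\\
\frac{\sigma^2}nJ_m(\theta)&\le8\min_{z\in\mathbb R}\sum_{k\le J_m(\theta)}
\Big(\ip\epsilon{\phi_{k,m}}_n-z\frac{\ip{\fs_m}{\phi_{k,m}}_2}{\mu_{k,m}}\Big)^2
+C_0\frac{\sigma^2\zeta}n.\label{E5}
\end{align}
\end{Lemma}

We put $\Gamma=640C_0$ and take $K^2\ge\Gamma$. Let $u_m=\fs_m-\bar f_m$ and
$V_m=\sigma^2N_m(\tb_m)/n$. The optimality condition for $\bar f_m$ reads
\begin{equation}\label{eq:kktbar}
\hn{T_mu_m}\le v_m,\qquad v_m\bar f_m=b_mT_mu_m .
\end{equation}
Hence $u_m=(1+\tb_mT_m)^{-1}\fs_m$, so that $r_m(\tb_m)=B_m^2+V_m$,
$b_m\le a_m$ and $\hn{u_m}\le a_m$. Since $B_m^2=\ip{T_mu_m}{u_m}_{\cH_m}$ and
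$\|T_m\|\le1$, we also have
\begin{equation}\label{eq:facts}
B_m^2\le v_ma_m,\qquad \lambda_0\le v_m\le B_m\ \text{ if }b_m>0,\qquad
\sum_m\tb_m\le\frac R{\lambda_0}\le\frac1{2\eta}.
\end{equation}
Write $\Delta=\fh-\fs$, $\delta_m=\|\Delta_m\|_2$, $\hat a_m=\hn{\fh_m}$ and
$D_m=\fh_m-\bar f_m=\Delta_m+u_m$. By \eqref{eq:kktbar}, for every $m$,
\begin{equation}\label{eq:sub}
v_m\hat a_m\ge\ip{T_mu_m}{\fh_m}_{\cH_m}=v_mb_m+\ip{u_m}{D_m}_2 .
\end{equation}
Finally define, with $0/0=0$,
\[
H_m=\frac{\hn{D_m}^2}{2b_m+\hn{D_m}},\qquad
\xi_m^2=C_0\Big(V_m+\frac{\sigma^2\zeta}n\Big)\mathbf 1\{b_m>0\}.
\]
By \eqref{eq:facts}, $\xi_m^2\le C_0(V_m+B_m^2/K^2)$.

\begin{Lemma}\label{lem:basic}
On the event of Lemma~\ref{lem:event}, every $m\notin U$ satisfies
\begin{align}
-\ip\Delta{D_m}_n&\ge v_m(\hat a_m-b_m)-\ip\epsilon{D_m}_n\label{eq:b1}\\
&\ge\tfrac12B_m^2-(2B_m+\xi_m)\delta_m-19\xi_m^2+\tfrac1{24}v_mH_m .\label{eq:b2}
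\end{align}
\end{Lemma}

The term $H_m$ comes from the curvature of the Hilbert norm, which was also used
by \citet{STS}. Here we retain its dependence on the size $b_m$ of each
component.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $X=\|\Delta\|_2^2$. By (A2), $\sum_m\delta_m^2\le X/\kappa$.

\medskip\noindent\emph{(Step 1: upper bound.)}
Suppose $U=\emptyset$, and put $E=\cE(\psi)+\eta R^2$. By \eqref{E1} and (A2),
$\|u\|_n^2\lesssim E$. Sum \eqref{eq:b2} over $m$, and use
$\ip\Delta D_n\ge\frac12\|\Delta\|_n^2-\frac12\|u\|_n^2$ and
$\sum_m\xi_m^2\lesssim E$. This gives
\begin{equation}\label{eq:up}
\|\Delta\|_n^2+\lambda_0\sum_mH_m\lesssim E+\sqrt{EX}.
\end{equation}
Since $\hn{D_m}\le b_m+3H_m$, we have $\lone\Delta\le2R+3\sum_mH_m$. By
\eqref{E1},
\[
X\le2\|\Delta\|_n^2+\eta\lone\Delta^2
\lesssim E+\sqrt{EX}+\frac{\eta E}{\lambda_0^2}(E+X).
\]
The hypotheses give $\eta E/\lambda_0^2\le c/K+c_0^2$. For small $c$ and $c_0$
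we obtain $X\lesssim E$, and then \eqref{eq:up} gives $\cL(\fh)\lesssim E$.

\medskip\noindent\emph{(Step 2: lower bound for the bias.)}
Now let $\psi$ and $I$ be arbitrary. Put $A=I\setminus U$ and
$L=\cL(\fh)+\eta R^2$. For $m\in A$, let $D_m'=D_m$ if $\hn{D_m}\le4a_m$, and
$D_m'=4a_mD_m/\hn{D_m}$ otherwise. In the second case, \eqref{eq:b1} and
\eqref{E2} give
\[
-\ip\Delta{D_m}_n\ge v_m\big(\hn{D_m}-2b_m\big)-\tfrac1{72}v_m\hn{D_m}
\ge\tfrac14v_m\hn{D_m},
\]
so $-\ip\Delta{D_m'}_n\ge v_ma_m\ge B_m^2$. In the first case we use
\eqref{eq:b2}. In both cases,
\begin{equation}\label{eq:trunc}
-\ip\Delta{D_m'}_n\ge\tfrac14B_m^2-5\delta_m^2-20\xi_m^2 .
\end{equation}
The function $D'=\sum_{m\in A}D_m'$ has $\lone{D'}\le4R$ and
$\|D_m'\|_2\le B_m+\delta_m$. By \eqref{E1} and (A2),
$\|D'\|_n^2\le(3/\kappa)\sum_A(B_m^2+\delta_m^2)+8\eta R^2$. Therefore
$|\ip\Delta{D'}_n|\le\frac18\sum_AB_m^2+CL$, and summing \eqref{eq:trunc} yields
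\[
\sum_AB_m^2\le CL+160\sum_A\xi_m^2
\le CL+\frac14\sum_AB_m^2+\frac\Gamma4\sum_AV_m .
\]
Let $G=\{m\in I:B_m^2<\Gamma V_m\}$. On $I\setminus G$ we have
$\Gamma V_m\le B_m^2$, so the preceding inequality implies
\begin{equation}\label{eq:reduce}
\sum_I(B_m^2+V_m)\lesssim L+\sum_GV_m+\sum_{I\cap U}B_m^2 .
\end{equation}

\medskip\noindent\emph{(Step 3: lower bound for the variance.)}
For $m\in G$ we have $b_m>0$, and hence $\lambda_0^2\le B_m^2<\Gamma V_m$. It
follows that $\tb_m\ge N_m(\tb_m)\ge K^2/\Gamma\ge1$. Define
\[
|f|_m^2=\|f\|_2^2+\hn f^2/\tb_m,\qquad
\chi_m=\sup\{\ip\Delta f_n:f\in\cH_m,\ |f|_m\le1\}.
\]
The Cauchy--Schwarz inequality, \eqref{E1}, (A2) and \eqref{eq:facts} give
$\|\sum_Gf_m\|_n^2\le(2/\kappa)\sum_G|f_m|_m^2$. By duality,
$\sum_G\chi_m^2\le(2/\kappa)\|\Delta\|_n^2$. In view of \eqref{eq:reduce},
assertion 2 follows once we show that
\begin{equation}\label{eq:var}
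V_m\lesssim\chi_m^2+\delta_m^2+B_m^2\mathbf 1\{m\in U\}\qquad(m\in G).
\end{equation}

Fix $m\in G$. We have $V\le\sigma^2\tb/n\le v^2\tb=vb$, so \eqref{eq:var} is
immediate if $\delta^2\ge vb$. Suppose $\delta^2<vb$. Then
$\ip{u_m}{D_m}_2\ge B^2-B\delta\ge-\delta^2/4$, and \eqref{eq:sub} gives
$\hat a\ge b/2$. Both $\psi'(a)$ and $a/\psi'(a)$ are non-decreasing, so
\[
\hat\theta:=\frac{\hat a}{\psi'(\hat a)}\ge\frac{b/2}{\psi'(b/2)}\ge\frac\tb2,
\qquad\psi'(\hat a)\ge\psi'(b/2)\ge\frac{\psi'(b)}2 .
\]
The optimality condition for $\fh_m\ne0$ is
\begin{equation}\label{eq:kkt}
\ip{\epsilon-\Delta}f_n=\ip{\fh_m}f_{\cH_m}/\hat\theta\qquad(f\in\cH_m).
\end{equation}
Taking $f=\phi_k$, we obtain
\[
\ip\epsilon{\phi_k}_n-\frac1{\hat\theta}\frac{\ip{\fs_m}{\phi_k}_2}{\mu_k}
=\ip\Delta{\phi_k}_n+\frac{\ip{\Delta_m}{\phi_k}_2}{\hat\theta\mu_k}.
\]
For $k\le J(\tb)$ we have $\hat\theta\mu_k\ge1/2$, and on the span of these
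$\phi_k$ we have $|f|_m^2\le2\|f\|_2^2$. As a vector indexed by $k\le J(\tb)$,
the right side therefore has Euclidean norm at most $\sqrt2\chi+2\delta$. By
(A3) and \eqref{E5} with $z=1/\hat\theta$,
\[
V\lesssim\chi^2+\delta^2+\lambda_0^2 .
\]
If $m\in U$, we use $\lambda_0\le B$. If $m\notin U$, we take
$f=\fh_m/\hat a$ in \eqref{eq:kkt}. Since $|f|_m^2\le2$, this gives
$\sqrt2\chi\ge\psi'(\hat a)-\lambda_0/72\ge\lambda_0/4$. In either case
\eqref{eq:var} follows.

\medskip\noindent\emph{(Step 4: removing the empirical error.)}
Suppose $U=\emptyset$. To finish assertion 1, it suffices to show that
$\|\Delta\|_n^2\lesssim X+\eta R^2$. Let $P=\{m:\hat a_m>a_m\}$. Define
$h_m=\fs_m$ for $m\in P$ and $h_m=\fh_m$ otherwise. We have
$\psi_m'(a_m)\ge\psi_m'(b_m)\ge\lambda_0$. Comparing the objective at $\fh$ and
at $h$, and using \eqref{E2}, we get
\[
\tfrac12\|\Delta\|_n^2+\lambda_0\sum_P(\hat a_m-a_m)
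\le\tfrac12\|h-\fs\|_n^2+\frac{\lambda_0}{72}\sum_P(\hat a_m+a_m).
\]
Since $\lone{h-\fs}\le2R$, \eqref{E1} and (A2) give
$\|h-\fs\|_n^2\lesssim X+\eta R^2\le X+\lambda_0R$. Hence
\[
\|\Delta\|_n^2+\lambda_0\lone\Delta\lesssim X+\lambda_0R .
\]
If $X\ge\lambda_0R$ we are done. Otherwise $\lone\Delta\lesssim R$, and
\eqref{E1} gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
The case $a=0$ is trivial. Otherwise
$\pi_k=\ip{\fs_m}{\phi_k}_2^2/(\mu_ka^2)$ is a probability vector, and (A4) says
that $\sum_k\pi_k/\mu_k\le\rho^2$. Hence $\mu_1\ge\rho^{-2}$, and
$\sum_k\pi_k\mu_k^2\ge\rho^{-4}$ by Jensen's inequality. Since
$\mu_k(1+\theta)\le1+\theta\mu_k\le1+\theta$, for all $\theta\ge0$ we have
\begin{equation}\label{eq:bias}
\frac a{\rho^2(1+\theta)}\le\hn{T(1+\theta T)^{-1}\fs_m}
\le\|(1+\theta T)^{-1}\fs_m\|_2\le\frac{\rho a}{1+\theta}.
\end{equation}
The map $t\mapsto t/(\psi'(t)\vee\lambda_0)$ is non-decreasing and $b\le a$, so
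$\tb\le a/w$. Conversely, \eqref{eq:kktbar} and \eqref{eq:bias} give
$w\ge v\gtrsim a/(1+\tb)$. Therefore
\begin{equation}\label{eq:theta}
1+\tb\asymp1+a/w,
\end{equation}
and $B\asymp a\wedge w$. If $a\le w$, then $\tb\le1$ and
$V\le(\sigma^2/n)\mathbf 1\{b>0\}\le B^2$. If $a>w$, concavity gives
$N(\tb)\le N(a/w)\lesssim N(\tb)+1$, and $\sigma^2/n\le w^2$. This proves
\eqref{eq:explicit}. Finally, \eqref{eq:kktbar} and \eqref{eq:bias} show that
$B\lesssim v$, and $v=\lambda_0$ for $m\in U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:oracle}]
Components with $a=0$ contribute nothing to $\cE$, $\cE_*$ or $S$. For the
others, \eqref{eq:bias} gives
\begin{equation}\label{eq:r}
r(\theta)\asymp\frac{a^2}{(1+\theta)^2}+\frac{\sigma^2}nN(\theta).
\end{equation}
Since $N(1)\ge\mu_1/2\gtrsim1$, we have $\inf r\gtrsim a^2\wedge(\sigma^2/n)$,
and so $S\lesssim\zeta\cE_*$. Taking $\theta=a/\lambda_0$ shows that
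$\cE_*+S\lesssim\lambda_0R$. Under (A5), minimizing \eqref{eq:r} also gives
\eqref{eq:estar}.

\medskip\noindent\emph{(Upper bound.)}
Minimizing \eqref{eq:opt} over $\theta$ and dividing by two gives
\eqref{eq:mkl} with a function $\psi^\circ$. Its slope at $a>0$ is
$w=a/\theta$, where $\theta$ is the unique solution of
\[
a^2/\theta^2=\lambda_0^2+\sigma^2\hat N(\theta)/n .
\]
Both $\theta$ and $w$ are continuous and non-decreasing in $a$, and
$w\to\lambda_0$ as $a\to0$. So $\psi^\circ$ is a regularizer with
$U=\emptyset$. At $a=a_m$ we have $\theta\le R/\lambda_0\le1/(2\eta)$, and
\eqref{E4} gives $w^2\asymp\lambda_0^2+\sigma^2N(\theta)/n$. Hence
$r(\tb)\asymp(a\wedge w)^2$ by \eqref{eq:explicit}.

If $a\le w$, then $\theta\le1$ and $w\lesssim\lambda_0$, so
$r(\tb)\lesssim(a\wedge\lambda_0)^2$. Suppose $a>w$, so that $a>\lambda_0$. For
$\theta'\le\theta$, \eqref{eq:r} gives
$r(\theta')\gtrsim a^2/(1+\theta)^2\gtrsim w^2$. For $\theta'>\theta$, we have
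$w^2\lesssim\lambda_0^2+\sigma^2N(\theta')/n\le\lambda_0^2+r(\theta')$. In all
cases $r(\tb)\lesssim\inf r+(a\wedge\lambda_0)^2$. Thus
\[
\cE(\psi^\circ)\lesssim\cE_*+S\lesssim\lambda_0R\le c_0K\sigma^2/\log^3n .
\]
For small $c_0$, assertion 1 of Theorem~\ref{th:main} yields \eqref{eq:or1}.

\medskip\noindent\emph{(Comparison with all kernel combinations.)}
Apply assertion 2 of Theorem~\ref{th:main} and Proposition~\ref{prop:smooth} to
$\psi_m(a)=a^2/(2\theta_m)$. We get
\[
\cE_*\le\cE(\psi)\lesssim\cL(\fh_\theta)+S+\eta R^2
\]
for all $\theta\in(0,\infty)^M$, and by continuity for all
$\theta\in[0,\infty)^M$. Together with \eqref{eq:or1}, this proves
\eqref{eq:or2}.

\medskip\noindent\emph{(Minimax bound.)}
We use Assouad's method \citep[Chapter 2]{Tsybakov}. For each $m$ with $a>0$,
let $j$ be the largest positive integer with $j\sigma^2/n\le a^2\mu_j^2/4$,
where eigenvalues beyond the rank are zero. If no such integer exists, put
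$t_1=a\mu_1/2<\sigma/\sqrt n$. Then $t_1^2\gtrsim a^2\ge r(0)$. Otherwise put
$t_1=\dots=t_j=\sigma/\sqrt n$, and define $\theta$ by
$a^2/\theta^2=4(j+1)\sigma^2/n$. Maximality of $j$ gives $\theta\mu_{j+1}<1$, so
$r(\theta)\lesssim j\sigma^2/n$ by (A3) and \eqref{eq:r}. In both cases
\[
\sum_kt_k^2/\mu_k^2\le a^2/4,\qquad\sum_kt_k^2\gtrsim\inf r .
\]
Hence the functions $f^\omega=\fs+\sum_{k,m}\omega_{k,m}t_{k,m}\phi_{k,m}$, with
$\omega_{k,m}=\pm1$, belong to $\mathcal F$. Let $f^{\hat\omega}$ be the one
closest to $\tilde f$. By (A2),
\[
\|\tilde f-f^\omega\|_2^2\ge\tfrac14\|f^{\hat\omega}-f^\omega\|_2^2
\ge\kappa\sum_{k,m}t_{k,m}^2\mathbf 1\{\hat\omega_{k,m}\ne\omega_{k,m}\}.
\]
Sample distributions that differ in one sign have Kullback--Leibler divergence
at most $2$. For uniform $\omega$, each sign is therefore missed with
probability at least $e^{-2}/4$. The last sum is at most $\sum t_{k,m}^2$, and
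its mean is at least $e^{-2}/4$ times this value. So it exceeds
$c\sum t_{k,m}^2\gtrsim\cE_*$ with probability at least $c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
Here $U=\emptyset$ and $\sum_k\pi_k\mu_k^{-q}\le\rho^2$. The first inequality of
\eqref{eq:bias} holds with $\rho^{2/q}$ in place of $\rho^2$, so
\eqref{eq:theta} remains valid. From
$(1+\theta\mu)^2\ge(\mu(1+\theta))^{1+q}$ we get
$B^2\le\rho^2a^2(1+\tb)^{-1-q}$.

If $a\le\lambda_0$, then $\tb=0$ and $r(\tb)\le a^2$. If $a>\lambda_0$, put
$x=a\sqrt n/\sigma>1$. Then
$a/w\asymp\min\{a/\lambda_0,x^{2/(1+q+s)}\}$, and therefore
\[
r(\tb)\lesssim\lambda_0^{1+q}a^{1-q}+\frac{\sigma^2}nx^{\frac{2s}{1+q+s}} .
\]
In both cases $r(\tb)\lesssim\lambda_0a$, so assertion 1 of
Theorem~\ref{th:main} applies. We have
$\lambda_0^{1+q}a^{1-q}\lesssim\zeta\sigma^2x^{1-q}/n$, and $q+s\ge1$ is
equivalent to $1-q\le2s/(1+q+s)$. For $a\le\lambda_0$ we have
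$a^2\lesssim\zeta(a^2\wedge\sigma^2/n)$. This proves the first claim. For $q=1$
the same bounds give $\cE(\psi)\lesssim\cE_*+S$, and we conclude as in
Theorem~\ref{th:oracle}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:near}]
Write $\nu=\nu_p$. The order of \eqref{eq:explicit} is unchanged when $a_m$ and
$w_m$ are multiplied by bounded factors, because $\sigma^2/n\le w_m^2$. In
computing $\inf\cE(\psi)$ we may therefore take $a_m=m^{-\beta}$ and
$w_m=\lambda_1+\lambda_2m^{-\alpha}$ with $\lambda_1\ge\lambda_0$. Since
$a_m/w_m$ is non-increasing, $\{m:a_m>w_m\}=\{1,\dots,d\}$ for some $d\ge0$, and
\begin{equation}\label{eq:split}
\cE(\psi)\asymp Q_d+\sum_{d<m\le M}m^{-2\beta},\qquad
Q_d=\sum_{m\le d}\Big(w_m^2+\frac1n\Big(\frac{a_m}{w_m}\Big)^s\Big).
\end{equation}

\medskip\noindent\emph{(Step 1: minimizing $Q_d$ over
$\lambda_1,\lambda_2\ge0$ for fixed $d\ge1$.)}
Put
\[
Z=\sum_{m\le d}m^{-2\alpha}\approx d^{(1-2\alpha)_+},\qquad
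\omega_m=d^{-1/2}+Z^{-1/2}m^{-\alpha},\qquad W=\sum_{m\le d}(a_m/\omega_m)^s .
\]
With $x^2=d\lambda_1^2+Z\lambda_2^2\asymp\sum_{m\le d}w_m^2$, we have
$w_m\le x\omega_m$. Hence
\[
Q_d\gtrsim x^2+x^{-s}W/n\gtrsim(W/n)^{2/(2+s)}.
\]
This order is attained by $x=(W/n)^{1/(2+s)}$, $\lambda_1=x/\sqrt{2d}$ and
$\lambda_2=x/\sqrt{2Z}$.

Summing over dyadic blocks shows that
$W\approx\max_{1\le m\le d}m^{1-\beta s}\omega_m^{-s}$. If $\alpha\le1/2$, then
$\omega_m\approx d^{\alpha-1/2}m^{-\alpha}$, and it suffices to check $m=1$ and
$m=d$. The values there are $d^{s/2-s\alpha}$ and $d^{1+s/2-\beta s}$. If
$\alpha>1/2$, then $\omega_m\asymp d^{-1/2}\vee m^{-\alpha}$, and we check
$m=1$, $d^{1/(2\alpha)}$ and $d$. The values are $1$,
$d^{s/2-(\beta s-1)/(2\alpha)}$ and $d^{1+s/2-\beta s}$. Thus $W\approx d^\nu$
and
\[
\min Q_d\approx(d^\nu/n)^{2/(2+s)} .
\]

\medskip\noindent\emph{(Step 2: choosing $d$.)}
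Let $d_0=M\wedge\lfloor n^{1/(\nu+(2\beta-1)(1+s/2))}\rfloor$. Then
\[
(d_0^\nu/n)^{2/(2+s)}\asymp n^{-\gamma(\nu)}\lesssim d_0^{1-2\beta},
\]
and the last two quantities have the same order if $d_0<M$. If $d\ge d_0/2$, the
first term of \eqref{eq:split} is at least $n^{-\gamma(\nu)}$ up to logarithms.
If $d<d_0/2$, the second term is at least $cd_0^{1-2\beta}$.

Conversely, take the parameters of Step 1 for $d=d_0$, and raise $\lambda_1$ to
$\lambda_0$ if necessary. The right side of \eqref{eq:explicit} is always
bounded by a multiple of $w_m^2+(a_m/w_m)^s/n$, and also by a multiple of
$a_m^2$. Using the first bound for $m\le d_0$ and the second for $m>d_0$,
\[
\cE(\psi)\lesssim\min Q_{d_0}+d_0\lambda_0^2+\sum_{d_0<m\le M}m^{-2\beta}.
\]
Since $\nu\ge1+s/2-\beta s$, we have $d_0\le n^{1/(2\beta)}$ and
$d_0^{1+s/2-\nu}\le d_0^{\beta s}\le n^{s/2}$. The latter inequality says that
$d_0/n\le(d_0^\nu/n)^{2/(2+s)}$. Therefore
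$\inf\cE(\psi)\approx n^{-\gamma(\nu)}$, and this order is attained with
$\lambda_1\ge\lambda_0$. As $0<\gamma(\nu)<1$, assertion 1 of
Theorem~\ref{th:main} gives both upper bounds, and the lower bound for
$\lambda_1\ge\lambda_0$.

\medskip\noindent\emph{(Step 3: arbitrary tuning.)}
Assertion 2 of Theorem~\ref{th:main} and Proposition~\ref{prop:smooth} give
\[
\cE(\psi)\lesssim\cL(\fh)+S+\eta R^2,\qquad
S\approx(M\wedge n^{1/(2\beta)})/n .
\]
To remove $S$, apply assertion 2 again with $I=\{1,\dots,d_1\}$, where
$d_1=M\wedge\lfloor n^{1/(2\beta)}\zeta^{-C'}\rfloor$. If $C'$ is large,
\eqref{eq:r} gives $\inf r_m\gtrsim\zeta\lambda_0^2$ on $I$, whereas
$B_m^2\lesssim\lambda_0^2$ on $U$. Since $d_1$ grows polynomially, for large $n$
we obtain $\cL(\fh)\gtrsim d_1\lambda_0^2\approx S$. This proves the lower bound
for all tunings.

\medskip\noindent\emph{(Step 4: the remaining assertions.)}
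Splitting \eqref{eq:estar} at $m=n^{1/(2\beta)}$ gives
\[
\cE_*\approx n^{-\frac2{2+s}}\big(M\wedge n^{1/(2\beta)}\big)^{\frac{2\nu_*}{2+s}}
\asymp n^{-\gamma(\nu_*)} .
\]
Assertions 1 and 2 follow by substitution in $\nu_p$. In particular, for
$\beta s>1$ the equality $\nu_p=\nu_*$ holds exactly when $\alpha$ lies between
$1/2$ and $\beta-1/s$. The identity
\[
p_*=\frac2{2+s}\Big(1+\frac1{2\beta}\Big)+\frac s{2+s}\Big(2-\frac1{\beta s}\Big)
\]
shows that $p_*$ always lies in the interval of assertion 2. For $\beta=1/2+1/s$
that interval is a single point.

Finally, let $\tau<1/(2\beta)$ and take the parameters of assertion 3, so that
$\psi_m'=w_*$. Then $\min_m(a_m\wedge w_*(a_m))/\lambda_0\to\infty$.
Proposition~\ref{prop:smooth} forces $U=\emptyset$ for large $n$, and gives
$\cE(\psi)\asymp\cE_*$. Theorem~\ref{th:main} completes the proof.
\end{proof}

\section{Proof of Lemmas~\ref{lem:event} and~\ref{lem:basic}}\label{app:lemmas}

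\begin{proof}[Proof of Lemma~\ref{lem:event}]
For \eqref{E1} we combine the covering argument of \citet{Zhang} with the
chaining argument of \citet{RV}; see also \citet{SST}.

\medskip\noindent\emph{(Step 1: covering numbers.)}
Fix the inputs. Let $\bar q=2\vee\log M$, and define
$\Phi(g)=\frac12(\sum_m\hn{g_m}^{\bar q})^{2/\bar q}$ on $\cH$. The
$2$-smoothness of $L_{\bar q}$ norms \citep{Pinelis} gives
\[
\Phi(g+h)\le\Phi(g)+\ip{\nabla\Phi(g)}h_{\cH}+\bar q\,\Phi(h).
\]
The vectors $\varphi_i=(k_m(x_i,\cdot))_m$ satisfy $\Phi(\varphi_i)\le e^2/2$.
Let $\lone f\le1$ and $0<\varepsilon\le1$, and start from $g=0$. As long as
$\pm\ip{f-\nabla\Phi(g)}{\varphi_i}_{\cH}>\varepsilon$ for some $i$ and some
sign, add $\pm\varepsilon\varphi_i/(\bar qe^2)$ to $g$. Each step decreases
$\Phi(g)-\ip fg_{\cH}$ by at least $\varepsilon^2/(2\bar qe^2)$. This quantity
starts at $0$ and is never below $-1/2$, so there are at most
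$\bar qe^2/\varepsilon^2$ steps. The possible final values of $\nabla\Phi(g)$
thus form an $\varepsilon$-cover of $\{\lone f\le1\}$ in the seminorm
$\max_i|f(x_i)|$, of cardinality at most $(2n+1)^{\bar qe^2/\varepsilon^2}$.

\medskip\noindent\emph{(Step 2: proof of \eqref{E1}.)}
Let $\mathcal G=\{f:\|f\|_2^2+\eta\lone f^2\le1\}$ and
$Y=\sup_{f\in\mathcal G}|\|f\|_n^2-\|f\|_2^2|$. For $f,g\in\mathcal G$,
\[
\|f^2-g^2\|_n\le2\sqrt{1+Y}\max_i|f(x_i)-g(x_i)| .
\]
Symmetrization, Dudley's entropy integral truncated at $n^{-1/2}$, and Step 1
give
\[
\EE Y\le C\,\frac{\EE\sqrt{1+Y}}{\sqrt{n\eta}}
\Big(1+\int_{n^{-1/2}}^1\frac{\sqrt{\bar q\log n}}\varepsilon\,\mathrm d\varepsilon\Big)
\le\frac{C'}{\sqrt K}\sqrt{1+\EE Y}
\]
with universal constants. So $\EE Y\le1/8$ for large $K$. On $\mathcal G$ we
have $\|f^2\|_\infty\le1/\eta$ and $\EE f^4\le1/\eta$. Talagrand's inequality
\citep{Bousquet} gives
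\[
Y\le2\EE Y+C\Big(\sqrt{t/(n\eta)}+t/(n\eta)\Big)
\]
with probability at least $1-e^{-t}$. With $t=\log(2n)$ and $K$ large, we get
$Y\le1/2$. This is \eqref{E1} by homogeneity.

\medskip\noindent\emph{(Step 3: the remaining inequalities.)}
We use two consequences of \citet[Lemma 1]{LM}, each valid with probability at
least $1-e^{-t}$. A centered Gaussian vector with covariance $Q$ has squared
norm at most $2\tr Q+3t\|Q\|$. A chi-square variable with $j$ degrees of freedom
is at least $j/2-2t$. There are $O(Mn)$ events below, so we take $t$ to be a
universal multiple of $\zeta$ for which their total failure probability is at
most $1/(2n)$.

Fix $m$, and let $\hat T$ be the empirical counterpart of $T$. Given the inputs,
$g=n^{-1}\sum_i\epsilon_ik_m(x_i,\cdot)$ is Gaussian with covariance
$\sigma^2\hat T/n$, and $\tr\hat T\le1$. Hence $\hn g^2\le C\sigma^2\zeta/n$.
This proves \eqref{E2} for large $K$, and \eqref{E3} for $\theta\le1$.
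Inequality \eqref{E4} is trivial for $\theta\le1$.

Let $\theta\in[1,1/(2\eta)]$ be a power of two, and note that $\theta\le n$. Put
$Q=(T+1/\theta)^{-1/2}\hat T(T+1/\theta)^{-1/2}$. By \eqref{E1},
\[
\tfrac12(T+1/\theta)\preceq\hat T+1/\theta\preceq\tfrac32(T+1/\theta).
\]
Hence $\|Q\|\le3/2$ and $\frac23\tr Q\le\hat N(\theta)\le2\tr Q$. The trace of
$Q$ is an average of $n$ i.i.d.\ variables in $[0,\theta]$ with mean
$N(\theta)$. Bernstein's inequality gives
$|\tr Q-N(\theta)|\le N(\theta)/2+2t$ with probability at least $1-2e^{-t}$,
which proves \eqref{E4}. The Gaussian bound for $(T+1/\theta)^{-1/2}g$, whose
conditional covariance is $\sigma^2Q/n$, proves \eqref{E3}. Other values of
$\theta$ follow by rounding down to a power of two, because
$N(\theta)\le N(2\theta)\le2N(\theta)$ and likewise for $\hat N$.

Finally, let $1\le j\le J(1/(2\eta))$, so that $j\le n$. On the span of
$\phi_1,\dots,\phi_j$ we have $\eta\hn f^2\le\|f\|_2^2/2$, and \eqref{E1} gives
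$\|f\|_n^2\ge\|f\|_2^2/4$. The vector $(\ip\epsilon{\phi_k}_n)_{k\le j}$
therefore has conditional covariance at least $\sigma^2/(4n)$ times the
identity. Its squared distance from a fixed line through the origin
stochastically dominates $\sigma^2/(4n)$ times a chi-square variable with $j-1$
degrees of freedom. This proves \eqref{E5}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
By optimality, the functional $\ip{\epsilon-\Delta}\cdot_n$ is a subgradient of
$\psi_m(\hn\cdot)$ at $\fh_m$. Since $v=\psi'(b)$ for $m\notin U$,
\[
\ip{\epsilon-\Delta}{D_m}_n\ge\psi(\hat a)-\psi(b)\ge v(\hat a-b),
\]
which is \eqref{eq:b1}. Write $D=D_m$ and $u=u_m$. By \eqref{eq:kktbar} and
$b\le\hat a+b\le2b+\hn D$,
\[
v(\hat a-b)=\frac{2b\ip uD_2+v\hn D^2}{\hat a+b}\ge-2B\|D\|_2+vH,
\]
where the resulting inequality is trivial if $\hat a=b=0$. We also have
$v(\hat a-b)\ge\ip uD_2$ by \eqref{eq:sub}. Averaging these two bounds with
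weights $1/12$ and $11/12$ gives
\begin{equation}\label{eq:curv}
v(\hat a-b)\ge\ip uD_2-\tfrac14B\|D\|_2+\tfrac1{12}vH .
\end{equation}

Next we bound the noise term. If $\hn D\ge b$, then $H\ge\hn D/3$, and
\eqref{E2} gives $\ip\epsilon D_n\le vH/24$. If $\hn D<b$, then
$vH\ge\hn D^2/(3\tb)$, and \eqref{E3} gives
\[
\ip\epsilon D_n\le\xi\|D\|_2+\xi\hn D/\sqrt{\tb}
\le\xi\|D\|_2+18\xi^2+\tfrac1{24}vH .
\]
Subtract the noise term from \eqref{eq:curv}, and use
$\ip uD_2\ge B^2-B\delta$, $\|D\|_2\le B+\delta$ and $\xi B\le B^2/4+\xi^2$.
This yields \eqref{eq:b2}.
\end{proof}

\end{document}
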